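\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xstar}{x^{\star}}

\title{\sffamily Sharp last-iterate rates for Gaussian smoothing gradient descent under arbitrary smoothing schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines the worst-case error of the last iterate of Gaussian smoothing gradient descent (GSmoothGD) on convex, $L$-smooth functions of $d$ variables.
The estimate of Starnes, Dereventsov, and Webster charges for every increase of the smoothing radius, and it can diverge even when the radii tend to zero.
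We prove a stronger estimate in which this charge can be removed, together with matching lower bounds.
For every fixed $d\geq2$ and every schedule, the cost of smoothing after $k$ steps has the order of $L$ times the largest average of the squared radii over a final segment of the run.
In particular, the method minimizes every such function if and only if the radii tend to zero.
We also find the sharp dependence on dimension: over schedules with values in $[\sigma_-,\sigma_+]$, the worst cost has order $Ld\sigma_+^2+Ld\min\{d,\log k\}(\sigma_+-\sigma_-)^2$.
An oscillating radius can therefore make the long-run error quadratic in $d$, and the threshold at which oscillations begin to change its order is a relative amplitude of $d^{-1/2}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We are interested in the problem
\begin{equation}
\label{eq:opt}
    \min_{x\in\R^d}f(x),
\end{equation}
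where $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum at a point $\xstar$.
The Gaussian smoothing of $f$ with radius $\sigma\geq0$ is
\begin{equation}
    f_\sigma(x)=\frac1{\pi^{d/2}}\int_{\R^d}f(x+\sigma u)\,e^{-\|u\|^2}\,du
    =\E f(x+\sigma U),\qquad U\sim\mathcal N(0,\tfrac12I_d).
\end{equation}
Given a step size $t$ and a schedule of radii $(\sigma_i)$, Gaussian smoothing gradient descent (GSmoothGD) computes
\begin{equation}
\label{eq:GSmoothGD}
    x_i=x_{i-1}-t\,\nabla f_{\sigma_i}(x_{i-1}),\qquad i=1,2,\dots.
\end{equation}
Starnes, Dereventsov, and Webster~\cite{SDW} analyze this method without requiring the radii to decrease, since a user may want to enlarge the radius when progress stalls.
Their main theorem for convex functions~\cite[Section 3.1]{SDW} states that, for $0<t\leq1/L$,
\begin{equation}
\label{eq:source}
    f(x_k)-f(\xstar)\leq\frac{\|x_0-\xstar\|^2}{2tk}
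    +\frac{Ld}{4k}\left(\sum_{i=1}^k\sigma_i^2+\sum_{i=2}^k i\,(\sigma_i^2-\sigma_{i-1}^2)_+\right),
\end{equation}
where $s_+=\max(s,0)$.
For a bounded schedule that keeps oscillating, the right-hand side can grow linearly in $k$.
So \eqref{eq:source} does not tell us whether $\sigma_k\to0$ is enough for convergence, or what enlarging the radius actually costs.

We answer both questions. The relevant feature of a schedule is
\begin{equation}
\label{eq:M}
    M_k(\sigma)=\max_{1\leq n\leq k}\ \frac1n\sum_{i=k-n+1}^k\sigma_i^2.
\end{equation}
Write $R$ for a bound on $\|x_0-\xstar\|$. Under the hypotheses of \eqref{eq:source}, we prove the following.
\begin{enumerate}[(i)]
    \item The error is at most $R^2/(2tk)+O\big(Ld\min\{d,\log 2k\}M_k(\sigma)\big)$. This bound and \eqref{eq:source} are both cases of Theorem~\ref{thm:upper}.
    \item For every schedule and every $d\geq2$, the worst-case error is at least a constant times $R^2/(tk)+LdM_k(\sigma)$ (Theorem~\ref{thm:lower}). This settles the rate of every schedule in each fixed dimension $d\geq2$.
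    \item Over all schedules with values in $[\sigma_-,\sigma_+]$, the worst-case error has order
    \[
        \frac{R^2}{tk}+Ld\sigma_+^2+Ld\min\{d,\log k\}\,(\sigma_+-\sigma_-)^2,
    \]
    uniformly in $d\geq2$, $k$, $R$, and $\sigma_\pm$ (Theorem~\ref{thm:band}). A single function and a periodic schedule produce an error of order $Ld\sigma_+^2+Ld^2(\sigma_+-\sigma_-)^2$ infinitely often (Corollary~\ref{cor:floor}).
\end{enumerate}
The constants in the lower bounds depend only on $tL$, so they are absolute for the usual step $t=1/L$.

\subsection{Paper organization}

We finish the introduction by comparing these results with the literature.
Section~\ref{sec:notation} fixes notation and states the auxiliary estimates.
Section~\ref{sec:main} presents the three main theorems, and Section~\ref{sec:sigma} draws their consequences for the choice of radii.
Section~\ref{sec:conclusions} lists what remains open.
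The auxiliary estimates are proved in Appendix~\ref{app:notation} and the main theorems in Appendix~\ref{app:convergence}.

\subsection{Related works}

Two lines of research bear on our results.

\subsection*{Connections to Gaussian smoothing and homotopy methods}

Nesterov and Spokoiny~\cite{NS} establish the basic properties of $f_\sigma$ and use them to analyze gradient-free methods.
Iwakiri, Wang, Ito, and Takeda~\cite{IWIT} study \eqref{eq:GSmoothGD} with decreasing radii and bound the time needed to approach a stationary point of a non-convex function.
The analysis of general schedules in~\cite{SDW} was carried over to stochastic gradients in~\cite{SW} and to matrix-valued radii in~\cite{SZRW}.
The convex estimate in the latter paper (its Theorem 3.1) again contains a weighted sum of switching costs.

\subsection*{Connections to inexact oracles and last-iterate bounds}

We treat $\nabla f_\sigma$ as an inexact gradient of a second smoothing $f_\rho$, in the sense of Devolder, Glineur, and Nesterov~\cite{DGN}.
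Their analysis of the gradient method controls an averaged iterate.
The passage to the last iterate has been studied mostly for the subgradient method.
There, using earlier iterates as comparison points loses a logarithm~\cite{SZ}, and the loss is unavoidable in high dimension~\cite{HLPR,ZG}.

The work closest to ours in technique is that of Beretta, Cesari, Colomboni, and Paudice~\cite{BCCP}.
For the subgradient method with constant step $\eta$ on a convex, $G$-Lipschitz function on $\R^d$, they prove that the last value exceeds the best one by at most $d\eta G^2$, and that the factor $d$ is needed.
Two ideas that we use are theirs.
The first is that last visits to sublevel sets give vectors with pairwise obtuse angles.
Lemma~\ref{lem:last} is a version of this argument for errors that are bounded only on average, so that the values may jump by arbitrary amounts.
The second is to build a hard function as a maximum of pieces with a prescribed Gram matrix, visited in stages of geometrically decreasing length.

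Their lower bound does not apply to GSmoothGD.
Its iterates climb by bouncing across a kink, whereas each step of \eqref{eq:GSmoothGD} is a descent step for a smooth convex function, and all of these functions are convolutions of a single $f$.
Our constructions instead make the radius drive the ascent.
They reserve a block of coordinates in which the iterates never move, and in which the norm of the Gaussian perturbation reveals the current radius.

\section{Background and preliminaries}
\label{sec:notation}

A function is called $L$-smooth if its gradient is $L$-Lipschitz in the Euclidean norm.
We always assume $0<t\leq1/L$, and we allow radii equal to zero.
The notation \eqref{eq:M} is used for any real sequence, and we set
\[
    \Gamma_{d,k}=\min\{d+1,\log_2k\}.
\]

\begin{defn}
Fix $d$, $L$, $t$, and $R\geq0$.
The worst-case error $W_k(\sigma)$ of a schedule $\sigma$ is the supremum of $f(x_k)-f(\xstar)$ over all convex, $L$-smooth $f:\R^d\to\R$ with a minimizer $\xstar$ and all $x_0$ with $\|x_0-\xstar\|\leq R$.
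\end{defn}

We first recall how smoothing acts on this class; see \cite{NS} and \cite[Section 2]{SDW}.

\begin{lem}
\label{lem:basic}
Let $f$ be convex and $L$-smooth, and let $0\leq\sigma\leq\tau$.
\begin{enumerate}[(a)]
    \item The function $f_\sigma$ is convex and $L$-smooth, and $\nabla f_\sigma(x)=\E\nabla f(x+\sigma U)$.
    \item For all $x$, we have $0\leq f_\tau(x)-f_\sigma(x)\leq\frac{Ld}4(\tau^2-\sigma^2)$.
\end{enumerate}
\end{lem}

The bound in (b) is of first order in $\tau-\sigma$.
The next lemma shows that taking a step with the wrong radius has only a second-order cost.

\begin{lem}
\label{lem:step}
Let $f$ be convex and $L$-smooth, let $\sigma,\rho\geq0$, and let $x'=x-t\nabla f_\sigma(x)$. Then for every $z\in\R^d$,
\[
    \|x'-z\|^2\leq\|x-z\|^2+2t\Big(f_\rho(z)-f_\rho(x')+\frac{Ld}4(\sigma-\rho)^2\Big).
\]
\end{lem}

Inequalities of this form limit how far the last value can rise above the best one.

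\begin{lem}
\label{lem:last}
Let $x_i\in\R^d$, $\phi_i\in\R$, and $\epsilon_i\geq0$ for $1\leq i\leq k$. Suppose that
\begin{equation}
\label{eq:anchor}
    \|x_i-x_m\|^2\leq\|x_{i-1}-x_m\|^2+2t(\phi_m-\phi_i+\epsilon_i)
    \qquad(1\leq m<i\leq k)
\end{equation}
and that $\sum_{i=k-n+1}^k\epsilon_i\leq nA$ for $1\leq n\leq k$. Then
$\phi_k\leq\min_i\phi_i+2A\,\Gamma_{d,k}$.
\end{lem}

The lower bounds use two standard tools, Gaussian concentration~\cite[Theorem 5.6]{BLM} and the Moreau envelope~\cite[Chapters 6 and 10]{Beck}.

\begin{prop}
\label{prop:tools}
Let $h:\R^d\to\R$ be $G$-Lipschitz.
\begin{enumerate}[(a)]
    \item For $s,\sigma>0$, we have $\mathbb P\big(h(x+\sigma U)\leq\E h(x+\sigma U)-s\big)\leq e^{-s^2/(G\sigma)^2}$.
    \item If $h$ is convex, then $f(z)=\min_{z'}\{h(z')+\frac12\|z'-z\|^2\}$ is convex and $1$-smooth. Moreover, $h-G^2/2\leq f\leq h$ and $\nabla f(z)\in\partial h(z-\nabla f(z))$, so $\|\nabla f\|\leq G$.
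\end{enumerate}
\end{prop}

\section{Gaussian smoothing gradient descent with arbitrary schedules}
\label{sec:main}

\subsection{Convergence of GSmoothGD for convex functions}

Our upper bound compares the schedule with a reference schedule $\rho$.
The reference appears only in the analysis and may be chosen freely.

\begin{thm}[Convergence of GSmoothGD for arbitrary schedules]
\label{thm:upper}
Let $f:\R^d\to\R$ be convex and $L$-smooth with a minimizer $\xstar$, and let $0<t\leq1/L$.
For all nonnegative sequences $(\sigma_i)$ and $(\rho_i)$, the iterates \eqref{eq:GSmoothGD} satisfy
\begin{multline}
\label{eq:upper}
    f(x_k)-f(\xstar)\leq\frac{\|x_0-\xstar\|^2}{2tk}
    +\frac{Ld}4(1+2\Gamma_{d,k})\,M_k(\sigma-\rho)\\
    +\frac{Ld}{4k}\left(\sum_{i=1}^k\rho_i^2+\sum_{i=2}^k(i-1)(\rho_i^2-\rho_{i-1}^2)_+\right).
\end{multline}
In particular, taking $\rho=0$,
\begin{equation}
\label{eq:upper0}
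    W_k(\sigma)\leq\frac{R^2}{2tk}+\frac{Ld}4(1+2\Gamma_{d,k})\,M_k(\sigma).
\end{equation}
\end{thm}

The choice $\rho=\sigma$ recovers \eqref{eq:source}, with $i-1$ in place of $i$.
Other choices can do much better.

\begin{example}
Let $0<\beta<1$, and put $\sigma_i^2=i^{-\beta}$ for even $i$ and $\sigma_i^2=\frac12i^{-\beta}$ for odd $i$.
The right-hand side of \eqref{eq:source} grows like $k^{1-\beta}$, while that of \eqref{eq:upper0} decays like $k^{-\beta}$.
\end{example}

\subsection{Sharpness for every schedule}

The quantity $M_k(\sigma)$ cannot be replaced by one of smaller order for any schedule.

\begin{thm}[Lower bound for every schedule]
\label{thm:lower}
Let $d\geq2$, $k\geq1$, $R\geq0$, and $0<t\leq1/L$. Every nonnegative schedule satisfies
\[
    W_k(\sigma)\geq\max\left\{\frac{LR^2}{4tLk+2},\ 2^{-22}(tL)^2\,Ld\,M_k(\sigma)\right\}.
\]
Together with \eqref{eq:upper0}, this shows that $W_k(\sigma)$ lies between two positive multiples of $R^2/(tk)+LM_k(\sigma)$, with factors depending only on $d$ and $tL$.
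\end{thm}

The first term comes from the Huber function that Drori and Teboulle~\cite{DT} use for ordinary gradient descent.
For the second, we construct a function on which smoothing pushes the iterates away from a minimizer at a speed proportional to $d\sigma_i^2$.

\begin{rem}[Non-increasing radii]
If $\sigma$ is non-increasing, then $M_k(\sigma)=\frac1k\sum_{i\leq k}\sigma_i^2$.
For these schedules, Theorem~\ref{thm:lower} shows that \eqref{eq:source} already has the right order, including its dependence on $d$.
\end{rem}

\subsection{Sharpness in high dimension}

The smoothing terms in \eqref{eq:upper0} and Theorem~\ref{thm:lower} differ by a factor of order $1+\Gamma_{d,k}$.
We now show that this factor does occur, and we find how large an oscillation is needed to produce it.

\begin{thm}[Worst-case error for radii in an interval]
\label{thm:band}
Let $d\geq2$, $k\geq1$, $R\geq0$, $0<t\leq1/L$, and $0\leq\sigma_-\leq\sigma_+$. Put
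\[
    B_k=\frac{R^2}{2tk}+\frac{Ld}4\sigma_+^2+\frac{Ld}2\,\Gamma_{d,k}\,(\sigma_+-\sigma_-)^2.
\]
There is a constant $c>0$, depending only on $tL$, such that
\[
    cB_k\leq\sup_{\sigma_1,\dots,\sigma_k\in[\sigma_-,\sigma_+]}W_k(\sigma)\leq B_k.
\]
\end{thm}

The lower bound rests on the following construction, stated for $L=1$.
The radius alternates between $\sigma_+$ and $\sigma_-$ over $Q$ phases, and each pair of phases raises the objective by a multiple of $d(\sigma_+-\sigma_-)^2$.

\begin{prop}
\label{prop:stairs}
Let $0<t\leq1$, and suppose that $\delta=\sigma_+-\sigma_->0$ satisfies $d\delta^2\geq2^{23}\sigma_+^2$.
Let $Q$ be even with $2\leq Q\leq d/2$, and let $k\geq10^{6Q}/t$.
There are radii $\sigma_1,\dots,\sigma_k\in\{\sigma_-,\sigma_+\}$ and a convex, $1$-smooth $F:\R^d\to\R$ such that GSmoothGD applied to $F$ from $x_0=0$ gives
\[
    F(x_k)-F(0)\geq2^{-15}\,Qd\delta^2.
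\]
We may require in addition either one of the following:
\begin{enumerate}[(a)]
    \item the origin minimizes $F$;
    \item the origin minimizes $F_{\sigma_-}$.
\end{enumerate}
\end{prop}

\section{Choosing the smoothing parameter}
\label{sec:sigma}

We now turn to infinite schedules. For any real sequence,
\begin{equation}
\label{eq:limsup}
    \limsup_{k\to\infty}M_k(\sigma)\leq\limsup_{k\to\infty}\sigma_k^2.
\end{equation}
Indeed, if $\sigma_i^2\leq s$ for all $i>i_0$, then $M_k(\sigma)\leq s+(k-i_0)^{-1}\sum_{i\leq i_0}\sigma_i^2$ for $k>i_0$.
Our first corollary identifies the schedules that converge and those that attain a given polynomial rate.

\begin{cor}
\label{cor:iff}
Fix $d$, $L$, $R$, $t$, and a schedule $(\sigma_i)_{i\geq1}$.
\begin{enumerate}[(a)]
    \item We have $f(x_k)\to f(\xstar)$ for every convex, $L$-smooth $f$ with a minimizer and every $x_0$ if and only if $\sigma_k\to0$.
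    \item For $d\geq2$ and $0<\beta<1$, we have $W_k(\sigma)=O(k^{-\beta})$ if and only if $\sigma_k^2=O(k^{-\beta})$.
    \item For $d\geq2$, we have $W_k(\sigma)=O(1/k)$ if and only if $\sigma_k^2=O(1/k)$ and $\sum_i\sigma_i^2<\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
Sufficiency in (a) follows from \eqref{eq:upper0} and \eqref{eq:limsup}.
For necessity, take $f(x)=\frac L4\big(\|x\|^2+(x^{(1)})_+^2\big)$, where $x^{(1)}$ is the first coordinate.
If $f(x_k)\to0$, then $x_k\to0$, so $\nabla f_{\sigma_k}(x_{k-1})=(x_{k-1}-x_k)/t\to0$.
By $L$-smoothness, $\nabla f_{\sigma_k}(0)\to0$.
The first coordinate of this vector is $L\sigma_k/(4\sqrt\pi)$, so $\sigma_k\to0$.

Parts (b) and (c) follow from Theorem~\ref{thm:lower} and the inequalities
\[
    \max\Big\{\sigma_k^2,\ \frac1k\sum_{i=1}^k\sigma_i^2\Big\}\leq M_k(\sigma)
    \leq\max_{k/2<i\leq k}\sigma_i^2+\frac2k\sum_{i=1}^k\sigma_i^2.\qedhere
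\]
\end{proof}

When the radii do not vanish, some error can persist. The next result gives its worst-case size.

\begin{cor}
\label{cor:floor}
Let $d\geq2$ and $0\leq\sigma_-\leq\sigma_+$, and put
\[
    B_\infty=\frac{Ld}4\sigma_+^2+\frac{Ld(d+1)}2(\sigma_+-\sigma_-)^2.
\]
\begin{enumerate}[(a)]
    \item If $\liminf\sigma_k\geq\sigma_-$ and $\limsup\sigma_k\leq\sigma_+$, then every convex, $L$-smooth $f$ with a minimizer satisfies $\limsup f(x_k)-f(\xstar)\leq B_\infty$.
    \item There are such an $f$, a starting point, and a periodic schedule with values in $\{\sigma_-,\sigma_+\}$ for which $\limsup f(x_k)-f(\xstar)\geq cB_\infty$, where $c>0$ depends only on $tL$.
\end{enumerate}
\end{cor}

So the radius may fluctuate indefinitely, by a relative amount $O(d^{-1/2})$, without changing the order $Ld\sigma_+^2$ of the error for a constant radius.
This is false for any larger order of fluctuation.
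Switching between $\sigma_+/2$ and $\sigma_+$ can lose a factor of order $d$ compared with using the larger radius throughout.

\section{Conclusions}
\label{sec:conclusions}

In each fixed dimension $d\geq2$, the worst-case cost of smoothing for GSmoothGD on smooth convex functions is determined up to constants by $M_k(\sigma)$, however often the radius increases.
Increases affect only the dependence on dimension, and we have determined this effect for radii confined to an interval.
Our numerical constants are far from optimal, so the quadratic term in Corollary~\ref{cor:floor} describes growth in $d$ and is not a prediction for problems of moderate size.
It remains open to give a formula for $W_k(\sigma)$ that is sharp for each individual schedule uniformly in $d$ and $tL$, and to find the order for $d=1$.
The non-convex and Monte Carlo theorems of~\cite{SDW} are not addressed here.

\appendix

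\section{Proofs of background results}
\label{app:notation}

\subsection*{Proof of Lemma~\ref{lem:step}}

For all $X,Y\in\R^d$, convexity and smoothness give
\[
    0\leq f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle\leq\frac L2\|Y-X\|^2.
\]
Take $X=x+\sigma U$ and $Y=y+\rho U$ with the same $U$, and take expectations.
Put $g=\nabla f_\sigma(x)$ and $b=f_\sigma(x)+(\rho-\sigma)\E\langle\nabla f(x+\sigma U),U\rangle$, which does not depend on $y$.
Since $\E U=0$ and $\E\|U\|^2=d/2$, we get
\[
    0\leq f_\rho(y)-b-\langle g,y-x\rangle\leq\frac L2\|y-x\|^2+\frac{Ld}4(\sigma-\rho)^2.
\]
The upper bound at $y=x'$ and the lower bound at $y=z$ yield
\[
    f_\rho(x')-f_\rho(z)\leq\langle g,x'-z\rangle+\frac L2\|x'-x\|^2+\frac{Ld}4(\sigma-\rho)^2.
\]
Multiply by $2t$, and use $tL\leq1$ together with the identity
\[
    2t\langle g,x'-z\rangle=\|x-z\|^2-\|x'-z\|^2-\|x'-x\|^2.
\]
This proves the lemma.\qed

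\subsection*{Proof of Lemma~\ref{lem:last}}

We may assume $A>0$, since the case $A=0$ follows by taking a limit.
Let $J=\lceil(\phi_k-\min_i\phi_i)/(2A)\rceil$.
It suffices to show that $J\leq\Gamma_{d,k}$, and we may assume $J\geq1$.
For $0\leq j<J$, set $\mu_j=\min_i\phi_i+2Aj$, so that $\mu_j<\phi_k$.
As in~\cite{BCCP}, let $\tau_j$ be the last index with $\phi_{\tau_j}\leq\mu_j$, and put $w_j=x_k-x_{\tau_j}$.
Then $\tau_0\leq\tau_1\leq\cdots$, the numbers $n_j=k-\tau_j$ are positive, and $\phi_i>\mu_j$ for all $i>\tau_j$.

For $l\leq j$, sum \eqref{eq:anchor} with $m=\tau_l$ over $\tau_j<i\leq k$. This gives
\[
    \|w_l\|^2<\|w_l-w_j\|^2+2tn_jA\big(1-2(j-l)\big).
\]
For $l=j$ this reads $\|w_j\|^2<2tn_jA$. For $l<j$ it then implies
\[
    2\langle w_l,w_j\rangle<\|w_j\|^2-2tn_jA<0.
\]
At most $d+1$ vectors in $\R^d$ can have pairwise negative inner products.
Indeed, given $d+2$ of them, the first $d+1$ satisfy a nontrivial linear relation, and pairing it with the last vector shows that it has coefficients of both signs.
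Two positive combinations over disjoint nonempty index sets are then equal, although their inner product is negative.
Hence $J\leq d+1$.

Next, for $j<J-1$, sum \eqref{eq:anchor} with $m=\tau_j$ over $i>\tau_j$ and discard $\|w_j\|^2\geq0$. We obtain
\[
    n_jA\geq\sum_{i>\tau_j}(\phi_i-\mu_j)>2An_{j+1}.
\]
So $n_j\geq2n_{j+1}+1$, which gives $k-1\geq n_0\geq2^J-1$. Hence $J\leq\log_2k$.\qed

\section{Proofs of main convergence results}
\label{app:convergence}

\subsection*{Proof of Theorem~\ref{thm:upper}}

Define
\[
    \epsilon_i=\frac{Ld}4(\sigma_i-\rho_i)^2,\qquad
    V_i=\frac{Ld}4\sum_{j=2}^i(\rho_j^2-\rho_{j-1}^2)_+,\qquad
    \phi_i=f_{\rho_i}(x_i)-V_i,
\]
and let $A=\frac{Ld}4M_k(\sigma-\rho)$. By Lemma~\ref{lem:step}, for every $z$,
\begin{equation}
\label{eq:onestep}
    \|x_i-z\|^2\leq\|x_{i-1}-z\|^2+2t\big(f_{\rho_i}(z)-V_i-\phi_i+\epsilon_i\big).
\end{equation}
By Lemma~\ref{lem:basic}(b), the quantity $f_{\rho_i}(z)-V_i$ is non-increasing in $i$ for each fixed $z$.
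In particular, $f_{\rho_i}(x_m)-V_i\leq\phi_m$ for $m<i$.
So \eqref{eq:onestep} with $z=x_m$ gives \eqref{eq:anchor}, and Lemma~\ref{lem:last} shows that
\[
    f(x_k)\leq f_{\rho_k}(x_k)=\phi_k+V_k\leq\frac1k\sum_{i=1}^k\phi_i+V_k+2A\Gamma_{d,k}.
\]
Now take $z=\xstar$ in \eqref{eq:onestep}, use $f_{\rho_i}(\xstar)\leq f(\xstar)+\frac{Ld}4\rho_i^2$, and sum over $i$:
\[
    \frac1k\sum_{i=1}^k\phi_i\leq f(\xstar)+\frac{\|x_0-\xstar\|^2}{2tk}+A+\frac{Ld}{4k}\sum_{i=1}^k\rho_i^2-\frac1k\sum_{i=1}^kV_i.
\]
Since $V_k-\frac1k\sum_{i=1}^kV_i=\frac1k\sum_{i=2}^k(i-1)(V_i-V_{i-1})$, the last two displays give \eqref{eq:upper}.\qed

\medskip
In all of the lower bounds below we take $L=1$ and $0<t\leq1$.
This loses no generality, because replacing $(f,t)$ by $(f/L,tL)$ leaves the iterates unchanged.
We will write $x=(u,y)$, use functions that are even in $y$, and start at $y=0$.
The smoothed functions are then even in $y$ as well, so every iterate has $y=0$.

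\subsection*{Proof of Theorem~\ref{thm:lower}}

For $\gamma>0$, let $H_\gamma:\R\to\R$ be given by $H_\gamma(0)=0$ and $H_\gamma'(u)=\min\{u,\gamma\}$.
It is convex, $1$-smooth, and nonnegative. Write $x=(u,y)\in\R\times\R^{d-1}$.

\emph{The first term.}
Assume $R>0$. Take $f(u,y)=H_\gamma(u)$ with $\gamma=R/(2tk+1)$, and start at $(R,0)$.
Each step decreases $u$ by at most $t\gamma$, so $u_k\geq(tk+1)\gamma$.
Therefore $f(x_k)\geq(tk+\frac12)\gamma^2=R^2/(4tk+2)$.

\emph{The second term.}
Assume $M_k(\sigma)>0$, and let $n$ attain the maximum in \eqref{eq:M}. Put
\[
    a_i^2=\frac{(d-1)\sigma_i^2}2,\qquad
    \ell=\Big(\sum_{i=k-n+1}^ka_i^2\Big)^{1/2},\qquad
    \gamma=\frac{\ell}{256n}.
\]
Let $K=\{(q,p)\in\R\times\R^{d-1}:q\geq\|p\|^2/(2\ell)\}$ and
\[
    S(u,y)=\max_{(q,p)\in K}\Big\{-uq+\langle y,p\rangle-\tfrac12\big(q^2+\|p\|^2\big)\Big\}.
\]
The function $S$ is convex, nonnegative, and even in $y$, and $S(0,0)=0$.
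The unique maximizer $(q,p)=(q(u,y),p(u,y))$ is the projection of $(-u,y)$ onto the closed convex set $K$, and $\nabla S=(-q,p)$.
Hence $S$ is $1$-smooth. We take
\[
    f(u,y)=\tfrac12S(u,y)+\tfrac12H_\gamma(u),\qquad x_0=\xstar=0.
\]

We always have $q\geq0$.
The optimality conditions for the projection give $q+u\geq0$ and $p=y/(1+(q+u)/\ell)$.
If $u\leq2\ell$ and $q\leq\ell$, then $\|p\|\geq\|y\|/4$. Since $(q,p)\in K$, it follows that
\[
    q(u,y)\geq\min\Big\{\ell,\frac{\|y\|^2}{32\ell}\Big\}\qquad\text{whenever }u\leq2\ell.
\]
Write $\sigma_iU=(\xi_i,\zeta_i)$.
For $i>k-n$ we have $\E\|\zeta_i\|^2=a_i^2$ and $\E\|\zeta_i\|^4\leq3a_i^4\leq3a_i^2\ell^2$.
The event $\xi_i\leq0$ has probability at least $\frac12$ and is independent of $\zeta_i$.
Using $\min\{\ell,X\}\geq X-X^2/(4\ell)$, we find that for $i>k-n$ and $u\leq2\ell$,
\begin{equation}
\label{eq:push}
    \E q(u+\xi_i,\zeta_i)\geq\frac12\Big(\frac{a_i^2}{32\ell}-\frac{3a_i^2}{4096\ell}\Big)\geq\frac{a_i^2}{128\ell}.
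\end{equation}

Since $H_\gamma'$ is concave, Jensen's inequality shows that every step satisfies
\[
    u_i\geq u_{i-1}+\frac t2\,\E q(u_{i-1}+\xi_i,\zeta_i)-\frac t2\min\{u_{i-1},\gamma\}.
\]
Thus $u_i\geq0$ for all $i$, and no step decreases $u$ by more than $t\gamma/2$.
If $u_i>2\ell$ for some $i$ with $k-n\leq i\leq k$, then $u_k\geq2\ell-tn\gamma/2\geq\ell$.
Otherwise \eqref{eq:push} applies to each of the last $n$ steps, and $u_k\geq\frac t2(\frac\ell{128}-n\gamma)$.
In both cases $u_k\geq tn\gamma/2$.
Finally, $H_\gamma(u)\geq\frac12u\min\{u,\gamma\}$ for $u\geq0$, so
\begin{equation}
\label{eq:lowerfinal}
    f(x_k)\geq\tfrac12H_\gamma(u_k)\geq\frac{t^2n\gamma^2}{16}
    =2^{-21}t^2(d-1)M_k(\sigma)\geq2^{-22}t^2d\,M_k(\sigma).
\end{equation}
This proves the theorem.\qed

\subsection*{Proof of Proposition~\ref{prop:stairs}}

We use the constants
\[
    \Lambda=10^6,\qquad\alpha=\frac1{100},\qquad\kappa=\frac1{256},\qquad\omega=e^{-64},
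\]
and note that $4\Lambda\omega<10^{-20}$.

\emph{Step 1: the schedule.}
Let $m=\lfloor k/(2\Lambda^{Q-1})\rfloor$, so that $m\geq3/t$ and $2m\Lambda^{Q-1}\leq k\leq4m\Lambda^{Q-1}$.
Divide the $k$ steps into consecutive phases $1,\dots,Q$.
Phase $p\geq2$ has $m\Lambda^{Q-p}$ steps, and phase $1$ has all of the remaining steps.
Let $T_p$ be $t$ times the number of steps in phase $p$. Then
\begin{equation}
\label{eq:times}
    \Lambda\leq T_p/T_{p+1}\leq4\Lambda,\qquad T_Q\geq3,\qquad tk\leq2T_1.
\end{equation}
Put $\sigma^{(q)}=\sigma_+$ for odd $q$ and $\sigma^{(q)}=\sigma_-$ for even $q$, including $q=0$.
Phase $q$ uses the radius $\sigma^{(q)}$.

Write $x=(u,y)\in\R^Q\times\R^{d-Q}$, and let $U'$ be the $y$-component of $U$. Set
\[
    r_\pm=\sigma_\pm\E\|U'\|,\qquad a=r_+-r_-,\qquad\bar r=\tfrac12(r_++r_-)\geq a/2.
\]
Comparing the Euclidean norm with the $\ell^1$ norm gives $\E\|U'\|\geq\sqrt{(d-Q)/\pi}$. Hence
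\begin{equation}
\label{eq:a}
    a^2\geq d\delta^2/8\geq2^{20}\sigma_+^2.
\end{equation}

\emph{Step 2: the function.}
There is a basis $g_1,\dots,g_Q$ of $\R^Q$ with
\begin{equation}
\label{eq:gram}
    \|g_p\|^2=\frac{\alpha\kappa a^2}{T_p},\qquad
    \langle g_l,g_p\rangle=-\frac{\kappa a^2}{T_l}\quad(l<p).
\end{equation}
To see this, scale the proposed Gram matrix to have unit diagonal.
Its $(l,p)$ entry for $l<p$ then has modulus $\alpha^{-1}\sqrt{T_p/T_l}\leq100\cdot10^{-3(p-l)}$.
The off-diagonal moduli in each row sum to at most $200/999<1$, so the matrix is positive definite.

Let $\chi_p=1$ for odd $p$ and $\chi_p=0$ for even $p$. Define $g_0=0$, $h_0=0$, and
\[
    h_p(u,y)=\langle g_p,u\rangle+\kappa a^2\Big(1-\frac{7p}8\Big)+\chi_p\,\kappa a\big(\|y\|-\bar r\big),\qquad1\leq p\leq Q.
\]
Since $T_p\geq3>\alpha/\kappa$, we have $\|g_p\|\leq\kappa a$. So each $h_p$ is convex and $2\kappa a$-Lipschitz.
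Let $h=\max_{0\leq p\leq Q}h_p$, and let $f$ be its Moreau envelope from Proposition~\ref{prop:tools}(b).
Then $f$ is convex, $1$-smooth, nonnegative, and even in $y$.
Every $h_p$ is nonpositive at the origin (for $p=1$, use $\bar r\geq a/2$).
Hence $f(0)=0$ is the minimum of $f$.

The subdifferential of $h$ is the convex hull of those of its maximal pieces. Therefore
\[
    \nabla_uf(z)=\sum_{p=0}^Q\nu_p(z)\,g_p,\qquad\nu_p(z)\geq0,\qquad\sum_{p=0}^Q\nu_p(z)=1,
\]
where $\nu_p(z)>0$ only if $h_p$ is maximal at $z-\nabla f(z)$.
The weights are unique and continuous in $z$ because $g_1,\dots,g_Q$ is a basis.
Since $h_q-h_p$ is $4\kappa a$-Lipschitz and $\|\nabla f\|\leq2\kappa a$, we have for all $p,q$ that
\begin{equation}
\label{eq:active}
    \nu_p(z)>0\quad\Longrightarrow\quad(h_q-h_p)(z)\leq8\kappa^2a^2=\frac{\kappa a^2}{32}.
\end{equation}

\emph{Step 3: one piece dominates the smoothed gradient.}
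Introduce coordinates $w_1,\dots,w_Q$ by $u=-\sum_lw_lT_lg_l$. By \eqref{eq:gram}, for $p\geq1$,
\begin{equation}
\label{eq:inner}
    \langle g_p,u\rangle=\kappa a^2\Big(\sum_{1\leq l<p}w_l+e_p\Big),\qquad
    e_p=-\alpha w_p+\sum_{l>p}\frac{T_l}{T_p}w_l.
\end{equation}
Put $e_0=0$ and $N_p=\sum_{1\leq l<p}(1-w_l)$. Then for $0\leq p\leq Q$,
\begin{equation}
\label{eq:hp}
    h_p(u,y)=\kappa a^2\Big(\frac p8-N_p+e_p\Big)+\chi_p\,\kappa a\big(\|y\|-\bar r\big).
\end{equation}
For $0\leq q\leq Q$, call $u$ \emph{$q$-admissible} if its coordinates satisfy
\[
    |w_l-1|\leq\alpha\ \ (l<q),\qquad-\alpha\leq w_l\leq1+\alpha\ \ (l=q),\qquad|w_l|\leq\alpha\ \ (l>q).
\]
For such $u$, \eqref{eq:times} gives $|e_p|\leq(1+\alpha)\big(\alpha+\frac1{\Lambda-1}\big)\leq2\alpha$ for all $p$.

Let $u$ be $q$-admissible and let $Z=(u,0)+\sigma^{(q)}U$. We claim that
\begin{equation}
\label{eq:leak}
    \E\,\nu_p(Z)\leq\omega^{|p-q|}\qquad\text{for all }p\neq q.
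\end{equation}
The norm of the $y$-component of $Z$ has mean $\bar r+a/2$ if $q$ is odd, and $\bar r-a/2$ if $q$ is even.
With $j=|p-q|\geq1$, formula \eqref{eq:hp} therefore gives
\[
    \frac{\E(h_q-h_p)(Z)}{\kappa a^2}=\frac{q-p}8+N_p-N_q+e_q-e_p+\frac{\chi_j}2.
\]
If $p<q$, then $N_p-N_q\geq-\alpha j$, and the right-hand side is at least $(\frac18-5\alpha)j$.
If $p>q$, then $N_p-N_q\geq j-1-\alpha j$.
Since $j-1+\chi_j/2\geq j/2$, the right-hand side is then at least $(\frac38-5\alpha)j$.
In both cases it is at least $j/16$.

By \eqref{eq:active}, the event $\nu_p(Z)>0$ thus forces $(h_q-h_p)(Z)$ to fall at least $j\kappa a^2/32$ below its mean.
This is impossible if $\sigma^{(q)}=0$.
Otherwise, by Proposition~\ref{prop:tools}(a) and \eqref{eq:a}, it has probability at most
\[
    \exp\Big(-\frac{j^2a^2}{2^{14}\sigma_+^2}\Big)\leq e^{-64j^2}\leq\omega^j.
\]
This proves \eqref{eq:leak}.

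\emph{Step 4: the trajectory.}
The origin is $0$-admissible.
So $\nabla f_{\sigma_-}(0)=(v,0)$, where $v=\sum_{p=1}^Qv_pg_p$ with $0\leq v_p\leq\omega^p$. Define
\[
    F(u,y)=f(u,y)-\theta\langle v,u\rangle,\qquad\theta\in\{0,1\}.
\]
The choice $\theta=0$ gives property (a), and $\theta=1$ gives property (b). We treat the two together.

In phase $q$, a step of GSmoothGD from $(u,0)$ changes the coordinates by
\[
    w_p\longmapsto w_p+\frac t{T_p}\Big(\E\,\nu_p\big((u,0)+\sigma^{(q)}U\big)-\theta v_p\Big).
\]
Let $\hat w_p\in[0,1]$ be the fraction of phase $p$ completed so far.
It increases by $t/T_p$ at each step of phase $p$ and is otherwise constant.
We show by induction on the number of steps that
\begin{equation}
\label{eq:track}
    |w_p-\hat w_p|\leq\alpha\qquad(1\leq p\leq Q).
\end{equation}
This holds at the start.
Suppose it holds before each of the first $i$ steps.
Then each of those steps starts from a $q$-admissible point, where $q$ is its phase, so \eqref{eq:leak} applies to it.
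Three things contribute to $w_p-\hat w_p$: the phases $q\neq p$, the deficit $1-\E\nu_p=\sum_{l\neq p}\E\nu_l$ during phase $p$, and the term $\theta v_p$.
By \eqref{eq:times} and \eqref{eq:leak}, after step $i$ we have
\[
    |w_p-\hat w_p|\leq\sum_{q\neq p}\frac{T_q}{T_p}\,\omega^{|p-q|}+\sum_{l\neq p}\omega^{|l-p|}+\frac{2T_1}{T_p}\,\omega^p
    \leq6\sum_{j\geq1}(4\Lambda\omega)^j<\alpha.
\]
This completes the induction.

\emph{Step 5: the final value.}
At $x_k=(u_k,0)$, \eqref{eq:track} gives $|w_p-1|\leq\alpha$ for all $p$.
Since $Q$ is even, Proposition~\ref{prop:tools}(b) and \eqref{eq:hp} yield
\[
    f(x_k)\geq h_Q(x_k)-2\kappa^2a^2\geq\kappa a^2\Big(\frac Q8-\alpha Q-2\alpha-2\kappa\Big).
\]
By \eqref{eq:inner}, we also have $\langle v,u_k\rangle\leq\kappa a^2\sum_{p\geq1}2p\,\omega^p\leq\alpha\kappa a^2$.
Using $F(0)=0$, $Q\geq2$, and \eqref{eq:a}, we conclude that
\[
    F(x_k)-F(0)\geq\kappa a^2(0.115\,Q-0.04)\geq\frac{\kappa a^2Q}{16}\geq2^{-15}Qd\delta^2,
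\]
as claimed.\qed

\subsection*{Proof of Theorem~\ref{thm:band}}

Let $\delta=\sigma_+-\sigma_-$ and $\Gamma=\Gamma_{d,k}$.
For the upper bound, apply Theorem~\ref{thm:upper} with $\rho_i=\sigma_-$, and use $M_k(\sigma-\rho)\leq\delta^2$ and $\sigma_-^2+\delta^2\leq\sigma_+^2$.

For the lower bound, take $L=1$.
Theorem~\ref{thm:lower} with the constant schedule $\sigma_+$ bounds the supremum below by a multiple of $R^2/(tk)+d\sigma_+^2$, with a factor depending only on $t$.
Let $C=2^{24}+2\log_2(1/t)$.
If $\Gamma\delta^2\leq C\sigma_+^2$, this already proves the claim.

Suppose instead that $\Gamma\delta^2>C\sigma_+^2$.
Since $\Gamma\leq2d$, we get $d\delta^2\geq2^{23}\sigma_+^2$.
Since $0<\delta\leq\sigma_+$, we get $\Gamma>C$, and so $\sqrt k\geq1/t$.
Let $Q$ be the largest even integer not exceeding $\Gamma/40$.
Then $2\leq\Gamma/80\leq Q\leq d/2$ and $10^{6Q}\leq2^{20Q}\leq\sqrt k$, so $k\geq10^{6Q}/t$.
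Proposition~\ref{prop:stairs}(a) gives a run that starts at a minimizer and ends with error at least $2^{-15}d\Gamma\delta^2/80$.
The supremum is at least the average of the two lower bounds, which finishes the proof.\qed

\subsection*{Proof of Corollary~\ref{cor:floor}}

Let $\delta=\sigma_+-\sigma_-$.
Part (a) follows from Theorem~\ref{thm:upper} with $\rho_i=\sigma_-$, because \eqref{eq:limsup} gives $\limsup M_k(\sigma-\rho)\leq\delta^2$.

For (b), take $L=1$. We may assume $\sigma_+>0$.
Suppose first that $d\delta^2<2^{23}\sigma_+^2$, so that $B_\infty$ is at most an absolute constant times $d\sigma_+^2$.
Use the constant radius $\sigma_+$ and the function built for the second term of Theorem~\ref{thm:lower} with $k=n=1$.
The update $u\mapsto u-t\,\partial_uf_{\sigma_+}(u,0)$ is non-decreasing and $u_1\geq u_0=0$, so $u_i\geq u_1$ for all $i\geq1$.
By \eqref{eq:lowerfinal}, we get $f(x_i)\geq\frac12H_\gamma(u_1)\geq2^{-22}t^2d\sigma_+^2$ for all $i\geq1$.

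Now suppose that $d\delta^2\geq2^{23}\sigma_+^2$.
Then $d\geq2^{23}$ and $B_\infty\leq d^2\delta^2$.
Choose an even $Q\in[d/4,d/2]$ and an integer $k\geq10^{6Q}/t$, and take $F$ and the radii from Proposition~\ref{prop:stairs}(b).
They satisfy $F(x_k)-F(0)\geq2^{-17}d^2\delta^2$.
For $0<\eta<1$, the function
\[
    f(x)=(1-\eta)F(x)+\frac\eta2\|x\|^2
\]
is $1$-smooth and $\eta$-strongly convex, so it has a minimizer $\xstar$. It also satisfies $\nabla f_{\sigma_-}(0)=0$.
The $k$th iterate depends continuously on $(\eta,x_0)$, including at $\eta=0$.
We can therefore fix $\eta>0$ and a closed ball $\mathcal B$ of positive radius about the origin such that, for every $x_0\in\mathcal B$,
\[
    f(x_k)-f(\xstar)\geq f(x_k)-f(0)\geq2^{-18}d^2\delta^2.
\]
The resulting points $x_k$ form a bounded set.
A step with radius $\sigma_-$ fixes the origin and is a contraction with factor $1-t\eta$.
Hence some fixed number of such steps maps this set back into $\mathcal B$.
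Append these steps to the schedule and repeat the whole block periodically.
Starting from $x_0=0$, the error is at least $2^{-18}B_\infty$ once in every period.\qed

\end{document}
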